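# Optimal Stokesian peristaltic pumps in the long-wavelength limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, in the limit of long waves, the peristaltic pumps that deliver a given flow rate with the least power. The setting is that of Bonnet, Liu and Veerapaneni: planar Stokes flow of viscosity $\mu$ between two inextensible walls of arbitrary shape. When the mean fluid velocity is a fraction $\theta\in(0,1)$ of the wave speed $c$, the least power per wavelength converges to $4\pi\mu c^2\min\{1/(1-\theta),2\}$. Every asymptotically optimal pump carries the fluid in rigidly rotating discs attached to a thin film. There is one disc if $\theta<1/2$, and there are two equal counter-rotating discs if $\theta>1/2$. Symmetric pumps reach the optimal limit only for $\theta\ge1/2$, and walls without overhangs require a power that diverges logarithmically.

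## 1. Introduction

Peristalsis, the transport of fluid by waves travelling along the walls of a vessel, operates in the gut and the ureter and in many microfluidic devices [10]. The wavelength is often much larger than the mean width of the vessel. The standard description of this regime is the lubrication theory of Shapiro, Jaffrin and Weinberg [14], which also predicts *trapping*, the formation of a bolus that travels with the wave. Flows at finite wavelength were computed in, e.g., [12].

Which wave pumps most cheaply? Walker and Shelley [15] posed this as a shape optimization problem: minimize the power loss at fixed volume and flow rate. Bonnet, Liu and Veerapaneni [4] corrected the wall velocity so that it is consistent with the period of the wave, derived boundary formulas for the shape derivatives, and optimized Stokesian pumps by a boundary integral method. Related computations concern pumps carrying particles [5], pumps in series [1] and swimming sheets [11]. Such methods find local optima. To our knowledge, neither the globally optimal power nor the globally optimal shape has been identified when the mean fluid velocity is comparable to the wave speed.

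The goal of this work is to find both for the problem of [4] in the long-wavelength limit. Let $L$ be the wavelength, $V$ the fluid area per wavelength and $Q$ the flow rate, and put $\theta=QL/(cV)$. We prove that, for $0<\theta<1$, the infimum $J^\star$ of the power loss over all wall shapes satisfies

$$
\frac{J^\star}{\mu c^2}\longrightarrow e(\theta):=4\pi\min\Big\{\frac1{1-\theta},\,2\Big\}\qquad\text{as }\frac{V}{L^2}\to0 . \tag{1.1}
$$

By comparison, lubrication theory assigns a power of order $\mu c^2L^2/V$ to a fixed wave profile. The optimal pumps are far from such profiles. They gather the fraction $\theta$ of the fluid into one or two discs, which roll along the channel and meet the remaining film in a narrow overhanging neck. Each disc costs $4\pi\mu c^2$, whatever its size. A single disc lengthens only one wall, so the walls move at different speeds and shear the film, at the additional cost $4\pi\mu c^2\theta/(1-\theta)$. A second disc removes this shear, which pays off exactly when $\theta>1/2$.

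The main difficulty is the lower bound, since nothing is assumed about the geometry of the competing channels. We use several classical tools: the Bobyleff–Forsythe relation between dissipation and enstrophy [13], Ancona's Hardy inequality [2], and the estimate of an energy by a topological degree, as for harmonic maps [6]. The necks in the upper bound are free-streamline flows [3], related to the exceptional domains of [8, 9].

Section 2 formulates the problem. We derive the lower bounds in Section 3 and construct matching pumps in Section 4. Section 5 states and proves the main theorems, and Section 6 concludes. The proofs of the technical lemmas are collected in Appendix A.

## 2. Problem formulation

### 2.1. Wall motion

We choose units in which $\mu=c=L=1$ and work in the frame of the wave, on the cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times\mathbb R$. A *channel* is the region $\Omega\subset\mathcal C$ between two disjoint, smooth, simple, noncontractible closed curves, the upper wall $\Gamma^+$ and the lower wall $\Gamma^-$. The walls need not be graphs. Their lengths are $\ell^\pm\ge1$, and $V=|\Omega|$.

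Let $n$ be the outward unit normal. Let $\tau$ be the unit tangent, oriented so that each wall winds in the direction $-e_1$, and define the curvature by $\partial_sn=-\kappa\tau$. The Gauss–Bonnet formula gives $\int_{\Gamma^\pm}\kappa\,ds=0$. As shown in [4], an inextensible wall that advances by one wavelength per period has velocity $\ell^\pm\tau$ in this frame.

### 2.2. PDE formulation of the forward problem

The velocity $u$ and pressure $p$ are periodic and solve

$$
\Delta u=\nabla p,\quad \operatorname{div}u=0\quad\text{in }\Omega,\qquad u=\ell^\pm\tau\quad\text{on }\Gamma^\pm . \tag{2.1}
$$

With $D[u]=\frac12(\nabla u+\nabla u^T)$, the power loss and the flow rate are

$$
J(\Omega)=\int_\Omega2|D[u]|^2,\qquad Q(\Omega)=\int_\Omega(u_1+1).
$$

### 2.3. Stream function formulation

Write $a^\perp=(-a_2,a_1)$. We call $\psi\in C^\infty(\overline\Omega)$ *admissible* if $\nabla\psi=\pm\ell^\pm n$ on $\Gamma^\pm$. Then $u=(\nabla\psi)^\perp$ is divergence-free and has the boundary values in (2.1). The function $\psi$ is constant on each wall. We normalize it by $\psi=0$ on $\Gamma^-$ and denote by $F$ its value on $\Gamma^+$. Put

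$$
M=\nabla^2\psi,\qquad \omega=\Delta\psi,\qquad M^c=\omega I-M,\qquad \Lambda=(\ell^+)^2-(\ell^-)^2,\qquad \ell^2=\tfrac12\big((\ell^+)^2+(\ell^-)^2\big).
$$

The divergence theorem gives

$$
\int_\Omega u_1=-F,\qquad Q=V-F,\qquad \int_\Omega\omega=\Lambda . \tag{2.2}
$$

We have the pointwise identities

$$
2|D[u]|^2=\omega^2-4\det M,\qquad |M|^2=\omega^2-2\det M,\qquad \operatorname{div}(M^c\nabla\psi)=2\det M . \tag{2.3}
$$

On $\Gamma^\pm$ we have $M^c\nabla\psi\cdot n=\pm\ell^\pm M\tau\cdot\tau=-(\ell^\pm)^2\kappa$, so that

$$
\int_{\Gamma^\pm}M^c\nabla\psi\cdot n\,ds=0 . \tag{2.4}
$$

Hence $\int_\Omega\det M=0$, and

$$
E:=\int_\Omega2|D[u]|^2=\int_\Omega|M|^2=\int_\Omega\omega^2 . \tag{2.5}
$$

By the principle of minimum dissipation, $J(\Omega)$ is the minimum of $E$ over all admissible $\psi$, with $F$ free. The minimizer is the stream function of (2.1), and it is biharmonic.

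### 2.4. Optimization problem

We study

$$
J^\star(V,\theta)=\inf\{J(\Omega):\ |\Omega|=V,\ Q(\Omega)=\theta V\},\qquad \inf\emptyset=+\infty .
$$

We write $J^\star_{\rm sym}$ for the same infimum over channels symmetric about the $x_1$-axis, and $J^\star_{\rm gr}$ for the infimum over channels whose walls are graphs over that axis.

**Remark 1.** In [4] a period of the channel is bounded by two vertical segments. All the channels we construct are of this kind, and our lower bounds do not require it. The results therefore hold with or without this restriction.

## 3. Lower bounds on the power loss

Throughout this section we consider a sequence of channels and admissible biharmonic functions $\psi$ such that

$$
V\to0,\qquad E=O(\lambda),\qquad\text{where }\lambda=\log(1/V). \tag{3.1}
$$

We omit the index of the sequence, and all statements refer to large indices. Constants $C$ do not depend on the index.

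### 3.1. A priori estimates

Define

$$
d(x)=\operatorname{dist}(x,\partial\Omega),\qquad w(x)=\operatorname{dist}\big(u(x),u(\partial\Omega)\big).
$$

Thus $w$ measures how far the velocity is from the set of wall velocities. Note that $\pi d^2\le V$ once $V<\pi/4$.

**Lemma 1.** *We have*

$$
\big||u|-\ell\big|\le w+\sqrt{VE},\qquad \int_\Omega\frac{w^2}{d^2}\le16E, \tag{3.2}
$$

*and, for every $x\in\Omega$,*

$$
d(x)|M(x)|+w(x)\le C\Big(\int_{B(x,d(x)/2)}|M|^2+\frac{w^2}{d^2}\Big)^{1/2}. \tag{3.3}
$$

*Moreover $|\ell^\pm-\ell|\le\sqrt{VE}$, $|u|\le\ell+C\sqrt E$ and $|F|\le V(\ell+C\sqrt E)$.*

*Proof.* By (2.2), $|\ell^+-\ell^-|\le|\Lambda|\le\sqrt{VE}$. This bounds $|\ell^\pm-\ell|$ and gives the first inequality in (3.2).

Ancona's inequality [2] states that

$$
\int_D\frac{v^2}{\operatorname{dist}(\cdot,\partial D)^2}\le16\int_D|\nabla v|^2
$$

for every simply connected domain $D\subsetneq\mathbb R^2$ and every $v\in H^1_0(D)$. The lift of $\Omega$ to the plane is simply connected. The function $w$ vanishes on its boundary and satisfies $|\nabla w|\le|M|$. Apply the inequality to $w(x)\beta(x_1/k)$ with a nonzero $\beta\in C_c^\infty(\mathbb R)$, divide by $k$, and let $k\to\infty$. This completes (3.2).

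The entries of $M$ are biharmonic. By interior estimates, the right side of (3.3) bounds $d(x)|M|$ on $B(x,d(x)/4)$. It therefore bounds the oscillation of $w$ on that ball. It also bounds the root mean square of $w$ there, which proves (3.3). The bounds on $u$ and $F$ follow from (3.2), (3.3) and (2.2). ∎

### 3.2. Separation of film and bolus

A film has width of order $V$, whereas a bolus has diameter of order $\sqrt V$. Between these lengths there is a scale that carries little energy. Put

$$
\delta=\big((1+E)/\lambda\big)^{1/2}.
$$

The next lemma is proved in Section A.1.

**Lemma 2.** *There is $\rho\in[V^{5/6},V^{2/3}]$ with the following properties. Fix $K\ge2$ and let $\mathcal L_K=\{\rho/K\le d\le K\rho\}$. Then, with constants depending on $K$:*

*(a) $|\mathcal L_K|=o(V)$.*

*(b) On $\{d\le K\rho\}$ we have $|\psi|\le C\ell\rho$, and the $L^2$ norm of $|u|-\ell$ over this set is at most $C\rho\sqrt E$.*

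*(c) If $x\in\mathcal L_K$ and $y$ is any nearest point of $\partial\Omega$, then*

$$
\rho|M(x)|+w(x)+\big||u(x)|-\ell\big|+\frac1\rho\big|\psi(x)-\nabla\psi(x)\cdot(x-y)\big|\le C\ell\delta .
$$

We call the sets $\mathcal L_K$, with $K$ fixed, *layers*. A *bolus* is any open set $W$ with

$$
\{d>2\rho\}\subset W\subset\{d>\rho/2\},
$$

and the corresponding *film* is $\Omega\setminus W$. The following lemma, proved in Section A.2, shows that the bolus accounts for the whole flow rate, and that film and bolus carry equal circulations.

**Lemma 3.** *Let $W$ be a bolus.*

*(a) $Q=|W|+o(V)$.*

*(b) If $E$ and $\ell$ are bounded, then*

$$
\int_W\omega=\frac\Lambda2+o(\sqrt V),\qquad \int_{\Omega\setminus W}\omega=\frac\Lambda2+o(\sqrt V),\qquad \int_W\big(|u|^2+\psi\omega\big)=o(V).
$$

### 3.3. Degree of the velocity in the bolus

A bolus may be adjacent to both walls, and these drive it in opposite senses. The next lemma, proved in Section A.3, shows that no cancellation of degree can result. It also shows that in the case of degree one the velocity runs around the bolus in a single direction.

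**Lemma 4.** *Assume that $E=o(\lambda)$ and $Q/V\to\theta>0$. There is a bolus $W$, consisting of finitely many smooth topological discs with disjoint closures, such that $u\ne0$ on $\partial W$ and*

$$
N:=\deg(u,W,0)\ge1 .
$$

*Along any subsequence with $N=1$,*

$$
\Big|\int_W\omega\Big|\ge(1-o(1))\,\ell\,|\partial W| . \tag{3.4}
$$

From now on $W$ denotes this bolus. By Lemma 2(c), $\ell_*:=\min_{\partial W}|u|=(1+o(1))\ell$. Every point of the open disc of radius $\ell_*$ about the origin is covered by $u|_W$ with degree $N$. With $W'=W\cap\{|u|<\ell_*\}$, the change of variables formula gives $\int_{W'}\det M=\pi N\ell_*^2$. By (2.3),

$$
\int_W\omega^2\ge4\pi N\ell_*^2+\int_{W'}2|D[u]|^2 . \tag{3.5}
$$

### 3.4. Lower bound and case of equality

**Proposition 1.** *Assume that $E$ is bounded and $Q/V\to\theta\in(0,1)$. Then $N$ and $\ell$ are bounded, and $\int_W\omega^2\ge4\pi N-o(1)$. Along any subsequence with $N=1$ we have $\ell^+\ne\ell^-$ and*

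$$
\int_{\Omega\setminus W}\omega^2\ge\frac{4\pi\theta}{1-\theta}-o(1). \tag{3.6}
$$

*In particular, $\liminf E\ge e(\theta)$.*

*Proof.* The first assertions follow from (3.5), since $N\ge1$ and $\ell\ge1$.

Let $N=1$. Lemma 3(a) gives $|W|=\theta V+o(V)$. By (3.4) and the isoperimetric inequality, applied to a lift of $W$ to the plane,

$$
\Big(\int_W\omega\Big)^2\ge(4\pi\theta-o(1))V .
$$

By Lemma 3(b), $\Lambda\neq0$ and the same bound holds for the integral of $\omega$ over $\Omega\setminus W$. That set has area $(1-\theta)V+o(V)$, so (3.6) follows from the Cauchy–Schwarz inequality.

Thus $E\ge4\pi/(1-\theta)-o(1)$ when $N=1$, and $E\ge8\pi-o(1)$ when $N\ge2$. ∎

**Remark 2.** The periodicity of the pressure has not been used. Moreover, replacing an admissible $\psi$ by the biharmonic function with the same boundary data does not increase $E$. The bound $\liminf E\ge e(\theta)$ therefore holds for all smooth incompressible flows with the given wall velocities and flow rate. These include steady Navier–Stokes flows at any Reynolds number and with any imposed pressure drop.

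Equality in the bolus forces rigid rotation. This is proved in Section A.4.

**Lemma 5.** *In the setting of Proposition 1, suppose that $N$ is constant and $\int_W\omega^2\to4\pi N$. Then $\ell\to1$, and there are disjoint discs $B_j=B(x_j,r_j)\subset W$ and signs $\epsilon_j$, $1\le j\le N$, such that*

$$
\sup_{x\in B_j}\Big(\Big|u(x)-\epsilon_j\frac{(x-x_j)^\perp}{r_j}\Big|+|r_j\omega(x)-2\epsilon_j|\Big)\to0 .
$$

*The set $W_0=W\setminus\bigcup_jB_j$ satisfies $|W_0|=o(V)$ and $\int_{W_0}\omega^2\to0$.*

## 4. Construction of pumps

By (2.5), irrotational parts of a flow contribute nothing to $E$. We therefore join the discs to the film by potential flows.

### 4.1. Irrotational necks

A *unit flow* is a smooth planar domain with a smooth function $\psi$ on its closure such that, on each boundary component, either $\psi=\pi$ and $\nabla\psi=n$, or $\psi=0$ and $\nabla\psi=-n$. We call these components upper and lower walls. Identifying $\mathbb R^2$ with $\mathbb C$, we define two harmonic unit flows by $x=Z_N(\zeta)$ and $\psi=\operatorname{Im}f_N(\zeta)$, for $N=1,2$.

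*Neck for one disc.* On the upper half-plane, with principal logarithms, let

$$
Z_1=\zeta+i\log(1-\zeta)+i\log(1+\zeta),\qquad f_1=\log(1+\zeta)-\log(1-\zeta)-\zeta .
$$

Then

$$
Z_1'=1+\frac i{\zeta-1}+\frac i{\zeta+1}=\frac{(\zeta+i)^2}{\zeta^2-1},\qquad f_1'=\frac{1+\zeta^2}{1-\zeta^2}.
$$

Since $\operatorname{Re}Z_1'\ge1$, integration along segments gives $|Z_1(\zeta)-Z_1(\zeta')|\ge|\zeta-\zeta'|$ (the Noshiro–Warschawski argument [7]). So $Z_1$ embeds the closed half-plane with $\pm1$ removed.

On the real axis, $|\nabla\psi|=|f_1'/Z_1'|=1$. On $(-1,1)$ we have $\psi=0$ and $f_1'>0$. On the rest of the axis we have $\psi=\pi$ and $f_1'<0$. Hence this is a unit flow.

*Neck for two discs.* On the unit disc let

$$
Z_2=2\operatorname{artanh}\zeta+4\arctan\zeta+\frac{2\zeta}{1+\zeta^2},\qquad f_2=\frac{i\pi}2+2\operatorname{artanh}\zeta-\frac{2\zeta}{1+\zeta^2}.
$$

Then

$$
Z_2'=\frac8{(1-\zeta^2)(1+\zeta^2)^2},\qquad f_2'=\zeta^2Z_2'.
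$$

The variable $\arctan\zeta$ ranges over a strip. The derivative of $Z_2$ with respect to it is $8/(1-\zeta^4)$, whose real part is at least $4$. As before, $Z_2$ embeds the closed disc with $\pm1,\pm i$ removed.

On the circle, $|\nabla\psi|=1$, and $\psi$ equals $\pi$ on the upper half and $0$ on the lower half. The radial derivative of $\operatorname{Im}f_2$ at $e^{it}$ is $1/(\sin t\cos^2t)$, which has the required sign. This unit flow is symmetric about the $x_1$-axis.

Each neck has two ends asymptotic to strips, at $\zeta=\pm1$, and $N$ ends that open like half-planes. In Section A.5 we attach a straight film to the former and discs to the latter, with the following result.

**Lemma 6.** *Let $N\in\{1,2\}$ and $\gamma>0$. There are $S,R_0>0$ and unit flows $(D_R,\psi_R)$, depending smoothly on $R\ge R_0$, each with one upper and one lower wall, such that:*

*(a) Outside $B(0,S)$, the domain $D_R$ coincides with the union of $N$ discs of radius $R$ and a fixed horizontal strip of width $\pi$. On this part of the strip, $\psi_R$ is affine.*

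*(b) Inside $B(0,S)$, the lengths of the walls and the $C^2$ norm of $\psi_R$ are bounded independently of $R$.*

*(c) $\int_{D_R}(\Delta\psi_R)^2\le4\pi N+\gamma$.*

*(d) One disc has centre $(0,\pi+R)$ and is bounded by the upper wall. If $N=1$, the strip and the lower wall lie in $\{x_2\le0\}$. If $N=2$, then $D_R$ is symmetric about the $x_1$-axis.*

### 4.2. Enforcement of the constraints

A trial function bounds $J$, but the flow rate constraint concerns the true solution of (2.1). Lemma 3 lets us read that flow rate from the geometry.

**Lemma 7.** *Let $0<\theta<1$. For small $V$, let $\Omega_{V,a,b}$ be channels depending smoothly on $(a,b)$ in a fixed neighbourhood of $(1-\theta,\theta)$. Suppose that, uniformly in $(a,b)$,*

$$
J(\Omega_{V,a,b})=O(\lambda),\qquad |\Omega_{V,a,b}|=(a+b)V+o(V),\qquad |\{d>\rho\}|=bV+o(V),
$$

*the last relation holding whenever $V\ll\rho\ll\sqrt V$. Then there are parameters $(a,b)$, tending to $(1-\theta,\theta)$ as $V\to0$, for which $|\Omega_{V,a,b}|=V$ and $Q(\Omega_{V,a,b})=\theta V$.*

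*Proof.* The solution of (2.1) depends continuously on smooth deformations of the channel, so the map $(a,b)\mapsto V^{-1}(|\Omega|,Q)$ is continuous. Lemma 3(a), applied to arbitrary sequences of parameters, shows that it converges uniformly to the linear isomorphism $(a,b)\mapsto(a+b,b)$. By stability of the Brouwer degree, it takes the value $(1,\theta)$ in any given neighbourhood of $(1-\theta,\theta)$ once $V$ is small. ∎

### 4.3. Pumps with rolling discs

**Proposition 2.** *For $0<\theta<1$,*

$$
\limsup_{V\to0}J^\star(V,\theta)\le\frac{4\pi}{1-\theta},\qquad \limsup_{V\to0}J^\star_{\rm sym}(V,\theta)\le8\pi .
$$

*Proof.* Fix $N$ and $\gamma$. Define $h$ and $r$ by $h=aV$ and $N\pi r^2=bV$. Take $R=\pi r/h$ in Lemma 6, and multiply lengths and $\psi_R$ by $h/\pi$. Cut the strip at $x_1=\pm\frac12$ and identify the two cuts.

We obtain a channel $\Omega_{V,a,b}$ made of a film of width $h$, $N$ discs of radius $r$, and a core of diameter $O(h)$. It satisfies the two area conditions of Lemma 7. It carries a function $\psi_0$ with $\psi_0=0$ on $\Gamma^-$, $\psi_0=h$ on $\Gamma^+$, and $\nabla\psi_0=\pm n$ on $\Gamma^\pm$. By scale invariance, $\int(\Delta\psi_0)^2\le4\pi N+\gamma$.

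If $N=2$, then $\ell^+=\ell^-=1+O(r)$ and $\ell\psi_0$ is admissible. Hence $J\le8\pi+\gamma+o(1)$.

If $N=1$, then $\ell^-=1+O(h)$ and $\ell^+=1+2\pi r+O(h)$. Let $\beta$ be smooth, with $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$, and set

$$
\psi=\ell^+\psi_0+(\ell^+-\ell^-)\psi_1,\qquad \psi_1=\beta\Big(\frac{\pi x_2}h\Big)\frac{(h-\psi_0)^2}{2h}.
$$

We have $\nabla\psi_1=0$ on $\Gamma^+$ and $\nabla\psi_1=-\nabla\psi_0$ on $\Gamma^-$, so $\psi$ is admissible. Outside the core, $\psi_1$ vanishes in the disc, while $\Delta\psi_0=0$ and $\Delta\psi_1=1/h$ in the film. In the core, $\Delta\psi_1=O(1/h)$, so its $L^2$ norm there is bounded. Therefore

$$
J\le4\pi+\gamma+\frac{(2\pi r)^2}h+o(1)=4\pi\Big(1+\frac ba\Big)+\gamma+o(1).
$$

In both cases, apply Lemma 7, let $V\to0$, and then let $\gamma\to0$. ∎

### 4.4. Pumps without overhangs

**Proposition 3.** *For $0<\theta<1$, $J^\star_{\rm gr}(V,\theta)=O(\lambda)$.*

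*Proof.* Let $h=aV$ and $\frac83r^2=bV$. Let $g$ be smooth and nondecreasing, with $g(t)=0$ for $t\le0$ and $g(t)=t$ for $t\ge1$. Consider the channel $|x_2|<H(x_1)$, where

$$
H=\frac h2+h\,g\Big(\frac{r^2-x_1^2}{rh}\Big),\qquad |x_1|\le\tfrac12 .
$$

It satisfies the area conditions of Lemma 7. For $|x_1|\le r$ we have $H\ge C^{-1}(h+r-|x_1|)$ and $|H^{(k)}|\le CH^{1-k}$ for $k=1,2,3$. With $y=x_2/H$, put

$$
\psi_0=\frac h2(1+y)+\Big(\frac H{\sqrt{1+H'^2}}-\frac h2\Big)\frac{y^3-y}2 .
$$

Then $\nabla\psi_0=\pm n$ on $\Gamma^\pm$, so $\ell\psi_0$ is admissible, and $\ell=1+O(r)$. The function $\psi_0$ is affine for $|x_1|\ge r$, and $|\nabla^2\psi_0|\le C/H$ elsewhere. Hence $J\le C\int_{-r}^rH^{-1}dx_1\le C\lambda$, and Lemma 7 applies. ∎

## 5. Results

We first determine the optimal power for every value of $\theta$.

**Theorem 1 (optimal power).**

$$
\lim_{V\to0}J^\star(V,\theta)=
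\begin{cases}
0,&\theta=0,\\
4\pi/(1-\theta),&0<\theta\le\frac12,\\
8\pi,&\frac12\le\theta<1,\\
+\infty,&\theta<0\ \text{ or }\ \theta\ge1 .
\end{cases}
$$

*Proof.* For $\theta=0$, take a straight channel. For $0<\theta<1$, combine Propositions 1 and 2. For $\theta<0$, Lemma 3(a) rules out any sequence with bounded power.

For $\theta\ge1$ we have $F\le0$, so $g_t=\min\{1,\psi_+/t\}$ vanishes on both walls for every $t>0$. Hence

$$
\int_{\{\psi>0\}}|\omega|\ge-\int_\Omega g_t\,\omega=\frac1t\int_{\{0<\psi<t\}}|\nabla\psi|^2 .
$$

As $t\to0$, a collar of $\Gamma^-$ contributes $(\ell^-)^2\ge1$ to the right side. The same argument applies to $F-\psi$ and $\Gamma^+$. The sets $\{\psi>0\}$ and $\{\psi<F\}$ are disjoint, so $\int_\Omega|\omega|\ge2$ and $J\ge4/V$. ∎

The second theorem describes every asymptotically optimal pump.

**Theorem 2 (optimal shapes).** *Let $0<\theta<1$, and consider any sequence of channels with $V\to0$, $Q/V\to\theta$ and $J\to e(\theta)$. Then $\ell^\pm\to1$. For large indices, $\Omega$ contains $N\in\{1,2\}$ disjoint discs $B_j=B(x_j,r_j)$, with signs $\epsilon_j$, such that*

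$$
\frac{\pi r_j^2}V-\frac\theta N\to0,\qquad \sup_{B_j}\Big|u-\epsilon_j\frac{(x-x_j)^\perp}{r_j}\Big|\to0,\qquad \frac1V\int_{\Omega\setminus\bigcup B_j}|u+e_1|^2\to0 . \tag{5.1}
$$

*Up to a set of area $o(V)$, the fluid outside the discs lies within distance $V^{2/3}$ of the walls. We have $N=1$ if $\theta<\frac12$ and $N=2$ if $\theta>\frac12$. When $N=2$, the signs are opposite.*

In the laboratory frame, each disc thus rolls like a wheel at the wave speed, while the rest of the fluid is asymptotically at rest.

*Proof.* By Proposition 1, $N\le2$ for large indices. Moreover, a subsequence with $N=1$ requires $\theta\le\frac12$, and one with $N=2$ requires $\theta\ge\frac12$. We may treat these subsequences separately. In either case the lower bounds of Proposition 1 add up to $e(\theta)$. Hence $\int_W\omega^2\to4\pi N$, and Lemma 5 applies.

This gives $\ell^\pm\to1$, the second limit in (5.1), and the statement on the distance to the walls, since $|\{d>\rho\}\setminus W|=o(V)$. Together with Lemma 3(a), it also gives $\sum_j\pi r_j^2=\theta V+o(V)$.

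If $N=2$, then $\int_{\Omega\setminus W}\omega^2\to0$. By Lemmas 5 and 3(b),

$$
2\pi(\epsilon_1r_1+\epsilon_2r_2)=\int_W\omega+o(\sqrt V)=\int_{\Omega\setminus W}\omega+o(\sqrt V)=o(\sqrt V).
$$

So the signs are opposite and $r_1-r_2=o(\sqrt V)$. This proves the first limit in (5.1).

Finally, let $Y=\Omega\setminus\bigcup B_j$, so that $|Y|=F+o(V)$. By Lemma 2(b) and the boundedness of $u$, $\int_Y|u|^2=F+o(V)$. The integral of $u$ over each disc is $o(V)$, so (2.2) gives $\int_Yu_1=-F+o(V)$. Expanding $|u+e_1|^2$ yields the third limit. ∎

The last theorem gives the price of two restrictions that are customary in models of peristalsis.

**Theorem 3 (symmetry and overhangs).** *Let $0<\theta<1$.*

*(a) $J^\star_{\rm sym}(V,\theta)\to8\pi$ as $V\to0$. In particular, for $\theta<\frac12$, symmetry raises the limiting optimal power by the factor $2(1-\theta)>1$.*

*(b) There are constants $0<C_1\le C_2$, depending on $\theta$, such that for small $V$*

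$$
C_1\log(1/V)\le J^\star_{\rm gr}(V,\theta)\le C_2\log(1/V).
$$

*Proof.* The upper bounds are Propositions 2 and 3. In a symmetric channel $\ell^+=\ell^-$, so Proposition 1 gives $N\ge2$ along any sequence with bounded power. This proves (a).

If the lower bound in (b) failed, there would be a sequence of channels with graph walls, $Q=\theta V$ and $E=o(\lambda)$. By Lemma 4 the degree $N$ is nonzero, so $u=|u|e_1$ at some point of $\partial W$. All wall velocities satisfy $u_1\le0$. At that point, therefore, $w\ge|u|=(1+o(1))\ell$. Since $\delta\to0$, this contradicts Lemma 2(c). ∎

**Remark 3.** The lower bound $8\pi$ uses only $\ell^+=\ell^-$. It therefore applies to all channels with congruent walls, whatever their phase shift. The term $4\pi\theta/(1-\theta)$, and with it the transition at $\theta=\frac12$, comes from the factors $\ell^\pm$ in the wall velocity. These factors are the correction made in [4, Remark 1].

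## 6. Conclusions

We determined the optimal power and the optimal shapes for the pump problem of [4] in the long-wavelength limit, over all smooth walls. The optimal power stays bounded, and the transported fluid is carried in one or two rolling discs, with a change of shape when the mean fluid velocity is half the wave speed. Overhangs are always necessary, and below this velocity so is asymmetry.

These statements are asymptotic. We have not shown that the infimum is attained at fixed $V$, nor estimated how small $V$ must be, so the results do not conflict with the computations in [4]. They do suggest that computations for slender channels should resolve a neck on the scale of the film. Natural next questions are the rate of convergence in (1.1), the sharp constant in Theorem 3(b), and the effect of a bending energy of the walls.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

By (3.2), the measure

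$$
dm=\Big(|M|^2+\frac{w^2}{d^2}+\frac{1+E}V\Big)dx
$$

has mass at most $18(1+E)$. Put $G(r)=\int_\Omega\min\{d/r,r/d\}\,dm$. Then $\int_0^\infty G(r)\,dr/r=2m(\Omega)$. The interval $[V^{5/6},V^{2/3}]$ has logarithmic length $\lambda/6$, so it contains a point $\rho$ with $G(\rho)\le216\,\delta^2$.

Since $(1+E)|\mathcal L_K|/V\le KG(\rho)$, we get $|\mathcal L_K|\le216KV/\lambda$. This is (a).

By (3.3), throughout $\Omega$,

$$
d|M|+w\le C\delta\max\{d/\rho,\rho/d\}^{1/2}. \tag{A.1}
$$

From $\lambda^{-1/2}\le\delta\le C$ and Lemma 1, we also have $\sqrt{VE}\le\delta$ and $|F|\le\ell\delta\rho$. Together with (3.2), this bounds the first three terms in (c).

Now let $d(x)\le K\rho$, and write $x=y+d(x)e$ with $y$ a nearest wall point. On the segment from $y$ to $x$ we have $d(y+te)=t$. The function $g(t)=\psi(y+te)$ satisfies $|g(0)|\le|F|$ and

$$
g(d)-g(0)=\int_0^dg'(t)\,dt,\qquad g(d)-g(0)-d\,g'(d)=-\int_0^dt\,g''(t)\,dt,
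$$

where $d=d(x)$. By (A.1) and (3.2), $|g'|\le\ell+C\delta(\rho/t)^{1/2}$ and $t|g''|\le C\delta(\rho/t)^{1/2}$. The first identity gives $|\psi|\le C\ell\rho$, and the second bounds the last term in (c).

Finally, by (3.2), the $L^2$ norm in (b) is at most $4K\rho\sqrt E+V\sqrt E$. ∎

### A.2. Proof of Lemma 3

Let $\chi=\min\{1,(2-d/\rho)_+\}$. It equals $1$ near the walls and satisfies $|\nabla\chi|\le1/\rho$. Both $\nabla\chi$ and $\chi-\mathbf 1_{\Omega\setminus W}$ vanish outside $\mathcal L_2$, which has area $o(V)$. Note also that $\rho\sqrt E=o(\sqrt V)$.

*Flow rate.* The divergence theorem for $\chi\psi\nabla\psi$ gives

$$
F(\ell^+)^2=\int\chi|u|^2+\int\chi\psi\omega+\int\psi\,\nabla\chi\cdot\nabla\psi . \tag{A.2}
$$

By Lemma 2, the first integral is $\ell^2|\Omega\setminus W|+o(\ell^2V)$, the second is $O(\ell\rho\sqrt{VE})$, and the third is $O(\ell^2|\mathcal L_2|)$. Since $\ell^+/\ell\to1$, we get $F=|\Omega\setminus W|+o(V)$. This is (a).

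Assume from now on that $E$ and $\ell$ are bounded. Then $u$ is bounded, by Lemma 1. Identity (A.2) also holds with $\chi$ replaced by $1$. Subtracting the two identities gives $\int(1-\chi)(|u|^2+\psi\omega)=o(V)$. The integrand is bounded on $\mathcal L_2$, so the last formula in (b) follows.

*Circulation.* Apply the divergence theorem to $\chi\psi M^c\nabla\psi$. The boundary term vanishes by (2.4), because $\psi$ is constant on each wall. Thus

$$
\int\chi M^c\nabla\psi\cdot\nabla\psi=-2\int\chi\psi\det M-\int\psi M^c\nabla\psi\cdot\nabla\chi=O\big(\rho+|\mathcal L_2|^{1/2}\big)=o(\sqrt V). \tag{A.3}
$$

Next apply it to $\chi(|u|^2-\ell^2)\nabla\psi$. On $\Gamma^\pm$ we have $|u|^2-\ell^2=\pm\Lambda/2$, so

$$
\Lambda\ell^2=2\int\chi M\nabla\psi\cdot\nabla\psi+\int(|u|^2-\ell^2)\big(\chi\omega+\nabla\chi\cdot\nabla\psi\big).
$$

By Lemma 2(b), $|u|^2-\ell^2$ has $L^2$ norm $O(\rho)$ on the support of $\chi$. The last integral is therefore again $O(\rho+|\mathcal L_2|^{1/2})$. Since $M+M^c=\omega I$, combining this with (A.3) gives

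$$
\int\chi\omega|u|^2=\tfrac12\Lambda\ell^2+o(\sqrt V).
$$

Replacing $|u|^2$ by $\ell^2$ costs $O(\rho)$. Replacing $\chi$ by $\mathbf 1_{\Omega\setminus W}$ costs $O(|\mathcal L_2|^{1/2})$. Hence $\int_{\Omega\setminus W}\omega=\Lambda/2+o(\sqrt V)$, and the formula for $\int_W\omega$ follows from (2.2). ∎

### A.3. Proof of Lemma 4

Here $\delta\to0$. Put $\Psi=\psi/\ell$ and $\nu=\nabla\Psi$. By Lemma 2(c), $|\nu|\to1$ and $\rho|\nabla\nu|\to0$ uniformly on every layer. The fields $u$ and $\nu$ have the same degree.

*Step 1: a smoothed distance.* Let $\sigma=\sqrt\delta\,\rho$, and let $\eta$ be a standard mollifier of radius $\sigma$. Extend $d$ by zero outside $\Omega$, and define

$$
q=\tfrac12\,\eta*d^2,\qquad \phi=\nu\cdot\nabla q .
$$

Then $|\sqrt{2q}-d|\le\sigma$ and $|\nabla q|\le d+\sigma$.

For almost every $z\in\Omega$ we have $\frac12\nabla d^2(z)=z-y$, where $y$ is the nearest wall point. So, if $x$ lies in a layer, Lemma 2(c) gives

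$$
\nu(x)\cdot\tfrac12\nabla d^2(z)=\Psi(z)+O(\delta\rho)\qquad\text{for a.e. }z\in B(x,\sigma).
$$

Integrating against $\eta(x-z)$ gives $\phi(x)=\Psi(x)+O(\sigma)$. Integrating against $\nabla\eta(x-z)$ gives

$$
\nabla^2q(x)\,\nu(x)=(\eta*\nu)(x)+O(\delta\rho/\sigma)=\nu(x)+O(\sqrt\delta).
$$

Also $|\nabla\nu|\,|\nabla q|=O(\delta)$. Hence, uniformly on every layer,

$$
\phi=\Psi+o(\rho),\qquad \nabla\phi=\nu+o(1). \tag{A.4}
$$

*Step 2: the contours.* Let $r$ be comparable to $\rho$ and such that $r^2/2$ is a regular value of $q$. By Sard's theorem, almost every $r$ has the latter property. The level set $\{q=r^2/2\}$ is a finite union of disjoint smooth closed curves in $\{d\ge r-\sigma\}$.

These curves are contractible. Indeed, a noncontractible one would meet every vertical line, which would force $V\ge2(r-\sigma)$, whereas $V=o(\rho)$. Each curve thus bounds a disc in $\mathcal C$. This disc lies in $\Omega$, because both components of $\mathcal C\setminus\Omega$ are unbounded. Let $W_r$ be the union of these open discs.

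The set $\mathcal C\setminus\overline{W_r}$ is connected and unbounded, and it avoids the level set. So $q<r^2/2$ on it, and the outward normal of $W_r$ is $\mathbf n=-\nabla q/|\nabla q|$. Furthermore

$$
\{d>r+\sigma\}\subset W_r\subset\{d>r-\sigma\}. \tag{A.5}
$$

The second inclusion holds because the segment from a point of $W_r$ to a nearest wall point crosses $\partial W_r$.

The sets $W_r$ are nonempty, by Lemmas 2(a) and 3(a). Since $\nu$ has no zeros on a layer, $N=\deg(\nu,W_r,0)$ is the same for all $r$ in a fixed range $[\rho/K,K\rho]$. We take $W=W_r$ with $r\in[\rho,\frac32\rho]$.

*Step 3: the degree.* Parametrize a component of $\partial W_r$ counterclockwise by arclength, with unit tangent $\mathbf t$. Write $\nu=a\,\mathbf n+b\,\mathbf t$, so that $a=-\phi/|\nabla q|$. At a zero of $a$ we have $|b|=1+o(1)$, and (A.4) gives

$$
a'=-\frac{\nabla\phi\cdot\mathbf t}{|\nabla q|}=-\frac{b+o(1)}{|\nabla q|}.
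$$

The argument of $a+ib$ therefore has derivative $-a'/b>0$ at such a point. So it crosses $\frac\pi2+\pi\mathbb Z$ only upwards, and its total increment is $\pi$ times the number of zeros of $\phi$. The normal $\mathbf n$ has winding number one. Summing over the components, we obtain

$$
N=\#\{\text{components of }W_r\}+\tfrac12\,\#\{\text{zeros of }\phi\text{ on }\partial W_r\}\ \ge1 . \tag{A.6}
$$

*Step 4: the case $N=1$.* By (A.6), $\phi$ has a fixed sign on $\partial W_r$ for each $r$ as above. We claim that

$$
|\Psi|\ge(1-o(1))\,d\qquad\text{on }\partial W . \tag{A.7}
$$

Otherwise there are $\gamma\in(0,\frac12)$ and, along a subsequence, points $x\in\partial W$ with $|\Psi(x)|\le(1-2\gamma)d(x)$. The ball $B(x,(1-\gamma)d(x))$ lies in a layer, and on it $\nu$ is within $o(1)$ of a constant unit vector. So the ball contains a point $x_0$ with $\Psi(x_0)=0$, and $d_0=d(x_0)$ is comparable to $\rho$.

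Let $e=\nu(x_0)/|\nu(x_0)|$. By (A.4), at the points $x_0+te$ with $|t|\le d_0/2$ we have

$$
\phi=t+o(\rho),\qquad e\cdot\nabla q=t+o(\rho),\qquad\text{and hence}\quad 2q=d_0^2+t^2+o(\rho^2).
$$

Choose $r$ as in Step 2 with $r^2=\frac{17}{16}d_0^2+o(\rho^2)$. By (A.5), $x_0\notin W_r$, whereas both points $x_0\pm\frac12d_0e$ belong to $W_r$. The segment therefore meets $\partial W_r$ on both sides of $x_0$, necessarily at $t=\pm d_0/4+o(\rho)$. At these two points $\phi$ has opposite signs. This contradiction proves (A.7).

On $\partial W$, the quantity $\nu\cdot\mathbf n=-\phi/|\nabla q|$ thus has a fixed sign and modulus at least $1-o(1)$. Since $\int_W\omega=\ell\int_{\partial W}\nu\cdot\mathbf n$, we obtain (3.4). ∎

### A.4. Proof of Lemma 5

By (3.5), $\ell\to1$ and $\int_{W'}|D[u]|^2\to0$.

*Step 1: blow-up.* Consider any sequence of points $x\in W$ with $|u(x)|\le\frac12$, and let $r=d(x)$. By Lemma 2(c), $r/\rho\to\infty$. So $B(x,tr)\subset W$ eventually, for each fixed $t<1$.

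The fields $v(z)=u(x+rz)$ are bounded and biharmonic in the unit disc $\mathbb D$. Along a subsequence they converge locally, with all derivatives, to a real-analytic field $v_\infty$. We may also assume that rescaled nearest wall points converge to some $z_0\in\partial\mathbb D$.

A fixed neighbourhood of $z=0$ corresponds to points of $W'$. Hence $D[v_\infty]=0$ there, and by analyticity on all of $\mathbb D$. Thus

$$
v_\infty(z)=v_\infty(0)+\alpha z^\perp,\qquad\alpha\in\mathbb R .
$$

Since $d(x+rz)\le r(|z-z_0|+o(1))$, Fatou's lemma and (3.2) give

$$
\int_{\mathbb D}\frac{(|v_\infty|-1)^2}{|z-z_0|^2}\,dz<\infty .
$$

This forces $|v_\infty(z_0)|=1$. Hence $|\alpha|\ge\frac12$, and $\alpha=\pm1$ if the points $x$ are zeros of $u$. In the latter case, the bound $|\psi|\le|F|+Cd$ shows that the limit of $\psi(x+rz)/r$ vanishes at $z_0$. That limit is therefore $\alpha(|z|^2-1)/2$.

The sequence of points was arbitrary. So, for large indices,

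$$
|\omega|\ge\frac1{2d}\ge\frac1{2\sqrt V}\qquad\text{on }W\cap\{|u|\le\tfrac12\}, \tag{A.8}
$$

and $\det\nabla u>0$ at every zero of $u$ in $W$. There are consequently exactly $N$ such zeros $x_1,\dots,x_N$. Let $\epsilon_j$ be the sign of $\omega(x_j)$.

*Step 2: the discs.* For fixed $t<1$, the discs $B(x_j,t\,d(x_j))$ are eventually disjoint. Suppose that the discs with indices $i\ne j$ had a common point along a subsequence. Comparing $\omega$ at that point gives $\epsilon_i=\epsilon_j$ and $d(x_i)/d(x_j)\to1$. Comparing $u$ then gives $|x_i-x_j|=o(d(x_i))$. This is impossible, because the $C^1$ convergence makes $u$ injective on $B(x_i,d(x_i)/2)$.

Now let $t\to1$ sufficiently slowly, and put $r_j=t\,d(x_j)$. The discs $B_j$ are disjoint and lie in $W$, and the rescaled $\psi$, $u$ and $\omega$ converge uniformly on them. In particular $\int_{B_j}\omega^2\to4\pi$, and so $\int_{W_0}\omega^2\to0$.

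*Step 3: the remaining area.* We have

$$
\int_{B_j}\big(|u|^2+\psi\omega\big)=r_j^2\Big(\int_{\mathbb D}(2|z|^2-1)\,dz+o(1)\Big)=o(V).
$$

Since $|\psi|\le C\sqrt V$, we also have $\int_{W_0}|\psi\omega|=o(V)$. Lemma 3(b) then yields $\int_{W_0}|u|^2=o(V)$. So the part of $W_0$ where $|u|>\frac12$ has area $o(V)$. By (A.8), the other part has area at most $4V\int_{W_0}\omega^2=o(V)$. ∎

### A.5. Proof of Lemma 6

*Step 1: joining two unit flows.* Suppose that, on a fixed bounded zone, two unit flows extend smoothly across their walls. Suppose also that, as a parameter tends to infinity, both converge with all derivatives to the same affine function of unit slope. Interpolate between them with a fixed cutoff whose transition region is away from the two ends of the zone. Call the result $\tilde\psi$, and take its corresponding level curves as the new walls.

Consider one such wall arc $\{\tilde\psi=a\}$. In suitable Cartesian coordinates it is a graph $Y=g(X)$, where $g\to0$ with all derivatives. The function

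$$
k(X)=|\nabla\tilde\psi(X,g(X))|^{-1}-1
$$

also tends to zero with all derivatives, and it vanishes outside the transition region. Add $k(X)\beta(Y)(\tilde\psi-a)$ to $\tilde\psi$, where $\beta$ is a fixed narrow cutoff equal to $1$ near $0$. This leaves the value on the arc unchanged and makes the gradient there a unit vector.

After doing this for each arc, we have a unit flow that agrees with the given ones at the two ends of the zone. Its Hessian tends to zero uniformly in the zone. We call $\int(\Delta\psi)^2$ the *cost*. It is invariant under $\psi\mapsto T\psi(\cdot/T)$, so this operation has cost $o(1)$ at any scale.

*Step 2: the ends of the necks.* At the end $\zeta=\infty$ of the first neck, let $\xi=\zeta$. At the end $\zeta=i$ of the second, let $\xi=2\zeta/(1+\zeta^2)$. In both cases $\xi$ ranges over a neighbourhood of infinity in the upper half-plane, and

$$
Z_N=\xi+2i\log\xi+g_1(1/\xi),\qquad f_N=-\xi+g_2(1/\xi),
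$$

with $g_1,g_2$ holomorphic near $0$. The walls of this end have height $2\log|\xi|+O(1)\to+\infty$. The formulas extend $\psi$ across these walls. As $T\to\infty$, the extension satisfies

$$
T^{-1}\big(\psi(Tx)-\pi\big)\to-x_2\qquad\text{on }\Sigma=\{1\le|x|\le4,\ x_2\ge-|x|/2\}, \tag{A.9}
$$

with all derivatives. The end $\zeta=-i$ of the second neck is the mirror image of the end $\zeta=i$.

Near $\zeta=\pm1$, let $\xi$ be the logarithm of a local conformal coordinate that vanishes at the point and straightens the boundary. Each of $Z_N$ and $f_N$ is then a unimodular multiple of $\xi$ plus a holomorphic function of $e^\xi$. These two ends, the *jets*, therefore converge with all derivatives to straight strips of width $\pi$ carrying an affine $\psi$. For $N=2$ they run in opposite directions along the strip $|x_2|<\pi/2$. For $N=1$ they run downwards along the strips $1<\pm x_1<1+\pi$.

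*Step 3: attaching the discs.* Let $R\ge T^2$. The function

$$
\pi+\frac{|x-(0,\pi+R)|^2-R^2}{2R}
$$

defines a unit flow of cost $4\pi$ in the disc of centre $(0,\pi+R)$ and radius $R$. It also satisfies (A.9), uniformly in $R\ge T^2$. Join it to the neck in $T\Sigma$ by Step 1, using a radial cutoff.

For large $T$, both functions being joined exceed $\pi$ on $T\Sigma\cap\{x_2<\pi\}$. The part of the new domain that replaces this end therefore lies in $\{x_2\ge\pi\}$, and it does not meet the jets. For $N=2$, attach the second disc by reflection.

*Step 4: attaching the film.* At distance $2T$ along each jet, join the jet to its limiting strip by Step 1, in a zone of unit length. For $N=2$ this can be done symmetrically, and the construction is complete.

For $N=1$, bend the right jet to the right and the left jet to the left until they are horizontal. To do so, dilate a fixed smooth quarter turn by the factor $T$, and use it and its mirror image as centre lines of tubes of width $\pi$. In these tubes let $\psi$ be the distance to the lower wall. Then $\Delta\psi=O(1/T)$ on a set of area $O(T)$, so the cost is $O(1/T)$. The two horizontal half-strips have the same height and lie in $\{x_2\le0\}$. So does the lower wall, whose central part is the curve $x_2=\log(1-x_1^2)$.

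The total cost is at most $4\pi N+o(1)$ as $T\to\infty$, uniformly in $R\ge T^2$. Fix $T$ so that (c) holds. Then choose $S$ so that $B(0,S)$ contains all the modifications, and choose $R_0\ge T^2$ large compared with $S$. The construction depends on $R$ only through the explicit function in Step 3. That function is smooth in $R$ and is bounded, with all its derivatives, on $B(0,S)$. Properties (a), (b) and (d) follow. ∎

## References

[1] G. Amselem, C. Clanet and M. Benzaquen, *Valveless pumping at low Reynolds numbers*, arXiv:2205.05463.

[2] A. Ancona, *On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$*, J. London Math. Soc. (2) 34 (1986), 274–290.

[3] G. Birkhoff and E. H. Zarantonello, *Jets, Wakes, and Cavities*, Academic Press, 1957.

[4] M. Bonnet, R. Liu and S. Veerapaneni, *Shape optimization of Stokesian peristaltic pumps using boundary integral methods*, Adv. Comput. Math. 46 (2020), article 18; arXiv:1903.03634.

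[5] M. Bonnet, R. Liu, S. Veerapaneni and H. Zhu, *Shape optimization of peristaltic pumps transporting rigid particles in Stokes flow*, arXiv:2110.00702.

[6] H. Brezis, J.-M. Coron and E. H. Lieb, *Harmonic maps with defects*, Comm. Math. Phys. 107 (1986), 649–705.

[7] P. L. Duren, *Univalent Functions*, Springer, 1983.

[8] A. Eremenko and E. Lundberg, *Quasi-exceptional domains*, arXiv:1405.7754.

[9] L. Hauswirth, F. Hélein and F. Pacard, *On an overdetermined elliptic problem*, Pacific J. Math. 250 (2011), 319–334.

[10] M. Y. Jaffrin and A. H. Shapiro, *Peristaltic pumping*, Annu. Rev. Fluid Mech. 3 (1971), 13–37.

[11] T. D. Montenegro-Johnson and E. Lauga, *The optimal swimming sheet*, arXiv:1406.1070.

[12] C. Pozrikidis, *A study of peristaltic flow*, J. Fluid Mech. 180 (1987), 515–527.

[13] J. Serrin, *Mathematical principles of classical fluid mechanics*, in Handbuch der Physik VIII/1, Springer, 1959, 125–263.

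[14] A. H. Shapiro, M. Y. Jaffrin and S. L. Weinberg, *Peristaltic pumping with long wavelengths at low Reynolds number*, J. Fluid Mech. 37 (1969), 799–825.

[15] S. W. Walker and M. J. Shelley, *Shape optimization of peristaltic pumping*, J. Comput. Phys. 229 (2010), 1260–1291.
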